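# OPTIMAL ADAPTIVE DETECTION UNDER TRAINING DATA CONTAMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the detection of a target in $M$-dimensional Gaussian noise of unknown covariance, when the $N$ training snapshots also contain the target and the steering vector may be mismatched. For $M$ and $N$ growing proportionally, we determine the best detection probability achievable by any detector without prior directional information on the noise. The covariance may have any well-conditioned spectrum, $N$ may be smaller than $M$, and any fraction below one of the snapshots may be contaminated, with an arbitrary amplitude law of finite power. The limit is the operating characteristic of a scalar Gaussian channel, whose signal-to-noise ratio solves an explicit scalar problem. A single detector, which knows none of the model parameters, attains this limit and has an asymptotically constant false alarm rate. The upper and lower bounds coincide for all but countably many values of the noise floor.

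***Index Terms***— Adaptive Detection, Contaminated Training Data, Power Envelope, CFAR, Random Matrix Theory

## 1. INTRODUCTION

An adaptive radar or array processor has to decide between

$$\mathcal H_0:\ x\sim\mathcal N_{\mathbb C^M}(0,R),\qquad \mathcal H_1:\ x\sim\mathcal N_{\mathbb C^M}(0,R+\alpha^2aa^*),$$

where $a$ is the unit-norm target signature. The processor has a unit-norm steering vector $b$, which may differ from $a$, and learns $R$ from training snapshots. When the target leaks into them, these snapshots are

$$y_j=s_ja+v_j,\qquad j=1,\dots,N, \tag{1}$$

with $v_j$ i.i.d. $\mathcal N_{\mathbb C^M}(0,R)$ and unknown amplitudes $s_j$, all independent of $x$.

Gerlach [2] quantified the effect of such contamination on two classical detectors. Remedies based on censoring [3] and on Bayesian models [4] followed. Vallet, Ginolhac, Pascal and Forster [1] obtained the asymptotic probabilities of false alarm (PFA) and detection (PD) of two low-rank detectors, when $M$, $N$ and the number of contaminated snapshots are proportional. For target-free training data, PD has been optimized over eigenvalue shrinkage rules [5] and over diagonal loadings [6].

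All these results concern particular detectors or families of detectors. They do not say which part of the loss is unavoidable. Nor do they say whether an optimal detector can keep a constant false alarm rate (CFAR) under unknown contamination.

In this paper we answer both questions. The optimal operating characteristic is

$$\mathrm{PD}=\mathrm{PFA}^{1/(1+\alpha^2\gamma^\star)}$$

for an explicit $\gamma^\star$, and one CFAR detector attains it simultaneously for all $(R,a)$ and all amplitude laws.

Related exact limits are known for regression with outliers and isotropic design [7], and for low-rank estimation in white noise [8]. Our formula has the form of the replica prediction for linear channels with a known rotationally invariant matrix [9], proved for special ensembles in [10] and at high temperature in [11]. Those results do not apply to (1), where the channel carrying the $s_j$ has order $M^2$ unknown parameters. Our proof borrows the decoupling idea of [12] and the Hamilton–Jacobi viewpoint of [13]. Its main step is to replace the amplitudes progressively by Gaussian ones.

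Section 2 defines $\gamma^\star$, Section 3 states the main theorems, and Section 4 applies them to the model of [1]. The proofs are in Section 5.

## 2. SPECTRAL CHARACTERIZATION OF THE OPTIMAL SINR

We make two assumptions.

**(A1)** $M/N\to c\in(0,\infty)$. The eigenvalues of $R$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and their empirical law converges to $F_R$. For each integer $k\ge0$, the numbers $a^*R^ka$, $b^*R^ka$ and $b^*R^kb$ converge, and $\lim b^*a\neq0$.

**(A2)** The vector $s=(s_1,\dots,s_N)$ is exchangeable and independent of the noise. Its empirical law converges to a law $P$, in mean square for the quadratic Wasserstein distance $d_2$, and $p=\int|z|^2dP(z)\in(0,\infty)$. For some $\pi_0>0$, at least $\pi_0N$ amplitudes vanish with probability tending to one.

The convergences in (A1) always hold along a subsequence, and exchangeability can be enforced by shuffling the snapshots. The model of [1] has $P=(1-\kappa)\delta_0+\kappa\mathcal N_{\mathbb C}(0,\rho^2)$ with $0<\kappa<1$.

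We first recall some classical facts.

**Theorem 1 ([14–16]).** *Let $Z$ be $(M-1)\times N$ with i.i.d. $\mathcal N_{\mathbb C}(0,\Sigma)$ columns, where $\Sigma$ has bounded norm and limiting spectral law $F_R$. The spectral law of $Z^*Z/N$ converges a.s. to a compactly supported law $\mu$. For $z\in\mathbb C^+$, its Stieltjes transform $m(z)$ is the unique solution in $\mathbb C^+$ of*

$$z=-\frac1m+c\int\frac{\lambda\,dF_R(\lambda)}{1+\lambda m}. \tag{2}$$

*It extends continuously to $\xi>0$, and $\mu=(1-c)_+\delta_0+\pi^{-1}\operatorname{Im}m(\xi)\,d\xi$. For bounded deterministic vectors $u,u'$,*

$$u^*\big[(ZZ^*/N-zI)^{-1}+z^{-1}(I+m(z)\Sigma)^{-1}\big]u'\to0\quad a.s.$$

Consider an auxiliary snapshot $y=\zeta a+v$ with Gaussian amplitude $\zeta\sim\mathcal N_{\mathbb C}(0,p)$. Let $y_\perp$ be its component in $b^\perp$ and $\Sigma$ the covariance of $y_\perp$. Write the linear regression

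$$(b^*y,\ \zeta)^T=B^*y_\perp+\text{residual},$$

and let $\Omega$ be the $2\times2$ covariance of the residual. For $\mu$-almost every $\xi>0$, define

$$\Theta(\xi)=\lim_{M\to\infty}\Big[\Omega+B^*\Sigma\,|I+m(\xi)\Sigma|^{-2}B\Big],$$

and set $\Theta(0)=\lim\Omega$. These limits exist by (A1) and polynomial approximation. The factor $|I+m\Sigma|^{-2}$ is the one that governs eigenvector overlaps in [17]. Finally, set

$$A(\xi)=[\Theta(\xi)^{-1}]_{22}-1/p. \tag{3}$$

Since $\Omega$ is bounded below, $A$ is bounded, and $A>-1/p$.

Throughout, $g$ denotes a standard complex Gaussian variable or vector. Let $I_P(\gamma)$ and $\mathrm{mmse}_P(\gamma)$ be the mutual information and the minimum mean square error of the scalar channel $\sqrt\gamma\,\zeta+g$ with $\zeta\sim P$. For $0<\nu<p$ and $\gamma>0$, consider the equations

$$\mathrm{mmse}_P(\gamma)=\frac{\nu}{1+\nu\gamma}=\int\frac{\nu\,d\mu}{1+\nu A} \tag{4}$$

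and the potential

$$\Phi(\nu,\gamma)=\int\log(1+\nu A)\,d\mu+I_P(\gamma)-\log(1+\nu\gamma). \tag{5}$$

A solution of (4) is called *optimal* if it minimizes $\Phi$ among all solutions.

**Proposition 1.** *Every solution of (4) has $\gamma$ in a compact subinterval of $(0,\infty)$ depending only on $\lambda_\pm$ and $\lim|b^*a|$. Optimal solutions exist, and their values of $\gamma$ have a minimum $\gamma^-$ and a maximum $\gamma^+$. If $R$ is replaced by $R+\theta I$, then $\gamma^-=\gamma^+$ for all but countably many $\theta>-\lambda_-$.*

When $\gamma^-=\gamma^+$, we denote the common value by $\gamma^\star$.

## 3. PERFORMANCE BOUND AND AN OPTIMAL CFAR DETECTOR

Let $\mathbb U_b$ be the group of unitary matrices fixing $b$. A detector, possibly randomized, is *invariant* if the law of its decision is unchanged when $x$ and all the $y_j$ are multiplied by the same $O\in\mathbb U_b$. Examples are Kelly's test, the detectors of [1], and adaptive matched filters based on shrinkage or M-estimation.

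**Theorem 2.** *Assume (A1)–(A2) and let $\varepsilon\in(0,1)$. Every sequence of invariant detectors with $\limsup\mathrm{PFA}\le\varepsilon$ satisfies*

$$\limsup\mathrm{PD}\le\varepsilon^{1/(1+\alpha^2\gamma^+)}.$$

*The same holds for arbitrary detectors if PFA and PD are averaged over $(ORO^*,Oa)$ with $O$ uniform on $\mathbb U_b$, and hence also for their worst-case values over $O$.*

The bound holds even for detectors that are given $\alpha$, $P$, and $(R,a)$ up to this rotation. It is nevertheless attained without any of this information. Write $\mathrm{SINR}(w)=|w^*a|^2/w^*Rw$.

**Theorem 3.** *There are a filter $\hat w$ and a scalar $\hat v$, computed from $b$, the training data and independent randomization only, with the following properties. Whenever (A1)–(A2) hold, the statistic $T=2|\hat w^*x|^2/\hat v$ satisfies*

$$T\xrightarrow{\ \mathcal D\ }\chi^2(2)\ \text{ under }\mathcal H_0,\qquad \frac{T}{1+\alpha^2\,\mathrm{SINR}(\hat w)}\xrightarrow{\ \mathcal D\ }\chi^2(2)\ \text{ under }\mathcal H_1,$$

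*and $\mathrm{SINR}(\hat w)\ge\gamma^--o_P(1)$. If $\gamma^-=\gamma^+$, the test $T>-2\log\varepsilon$ therefore has*

$$\mathrm{PFA}\to\varepsilon,\qquad\mathrm{PD}\to\varepsilon^{1/(1+\alpha^2\gamma^\star)}.$$

**Remark 1.** The condition $\pi_0>0$ cannot simply be dropped. If every amplitude is $\mathcal N_{\mathbb C}(0,\rho^2)$ with $\rho>\alpha$, then $\mathcal H_1$ for the parameters $(R,\rho^2)$ coincides with $\mathcal H_0$ for $(R+\alpha^2aa^*,\rho^2-\alpha^2)$.

**Remark 2.** The detector of Theorem 3 searches an exponentially long list of filters. It establishes attainability, and we make no claim about computational efficiency or speed of convergence.

## 4. APPLICATION TO THE LOW-RANK MODEL

In this section $P=(1-\kappa)\delta_0+\kappa\mathcal N_{\mathbb C}(0,\rho^2)$, and $R-I$ is positive semidefinite of fixed rank. Then $\mu$ is the Marchenko–Pastur law. On its bulk, (2) gives

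$$\xi=|1-\sqrt c\,e^{i\phi}|^2,\qquad |I+m(\xi)\Sigma|^{-2}=\xi\,|\Sigma-I+\sqrt c\,e^{i\phi}I|^{-2},\qquad0<\phi<\pi. \tag{6}$$

**Matched steering vector.** If $b=a$, then $\Theta=\begin{pmatrix}G+p&p\\p&p\end{pmatrix}$ for a function $G$ that does not depend on $P$, and $A=1/G$. For example, let $R=I+\lambda uu^*$ with $\|u\|=1$ and $|a^*u|^2\to\tau$. With $\ell=\lambda(1-\tau)$, formula (6) yields

$$G(\xi)=1+\frac{\lambda\tau(\ell+c)}{(1+\ell)(\ell+c)-\ell\xi}.$$

**Corollary 1.** *Let $b=a$. As $\rho\to0$, $\gamma^\pm\to\int G^{-1}d\mu$. For $\rho>0$, $\gamma^+$ is strictly below this value unless $G$ is $\mu$-a.e. constant. As $\rho\to\infty$,*

$$\gamma^\pm\to\frac{\kappa}{(1-\kappa)\nu_\kappa}>0,\qquad\text{where}\quad\int\frac{\nu_\kappa\,d\mu}{G+\nu_\kappa}=\kappa.$$

*Proof.* The second equation of (4) reads $1/\gamma=\big(\int(G+\nu)^{-1}d\mu\big)^{-1}-\nu$. By the Cauchy–Schwarz inequality, this increases strictly in $\nu$ unless $G$ is constant. Since $0<\nu<\kappa\rho^2$, the first two claims follow.

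Next, $1-\gamma\,\mathrm{mmse}_P(\gamma)$ is the Fisher information of $(1-\kappa)\mathcal N_{\mathbb C}(0,1)+\kappa\mathcal N_{\mathbb C}(0,1+\gamma\rho^2)$. By convexity and Fatou's lemma, it tends to $1-\kappa$ as $\gamma\rho^2\to\infty$. Hence $\nu\gamma/(1+\nu\gamma)=\int\nu(G+\nu)^{-1}d\mu\to\kappa$. ∎

For comparison, the detectors of [1] use the filter $\hat\Pi b$, where $\hat\Pi$ removes $K\ge1$ leading sample eigenvectors. Write the training matrix as $Y=as^T+V$. Then $\|\hat\Pi Y\|\le\|V\|$, so $\|\hat\Pi a\|\le2\|V\|/\|s\|$, and $\mathrm{SINR}(\hat\Pi b)$ is asymptotically $O(1/(\kappa\rho^2))$. Corollary 1 shows that this collapse under strong contamination can be avoided for every $\kappa<1$.

**Mismatched steering vector.** Contamination can also help, because it carries information on $a$.

**Corollary 2.** *Let $R=I$ and $|b^*a|^2\to\beta\in(0,1)$. Every solution of (4) satisfies*

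$$\gamma=\beta+\frac{(1-\beta)^2q}{c+(1-\beta)q},\qquad q=p-\mathrm{mmse}_P(\gamma).$$

*Thus $\gamma^-$ exceeds the SINR $\beta$ of the filter $R^{-1}b$. As $\rho\to\infty$, it tends to the SINR $1$ of the clairvoyant filter $R^{-1}a$.*

*Proof.* By (6), $A(\xi)=1-k\xi$ with $k=(1-\beta)/(c+p(1-\beta))$. The integral in (4) equals $-m(z)/k$ at the point $z=(1+1/\nu)/k$, which lies to the right of the support of $\mu$. Substituting in (2) gives the formula. Finally, $q>0$ and $q\ge\kappa\rho^2-1/\beta$. ∎

## 5. PROOFS

Until Section 5.6, we replace $(R,a)$ by $(ORO^*,Oa)$, with $O$ uniform on $\mathbb U_b$ and unobserved. We consider $n$ snapshots with $M/n\to c$, collected in

$$Z=Z(s)=as^T+V.$$

Given $O$, the columns of $V$ are i.i.d. $\mathcal N_{\mathbb C}(0,R+\theta I)$. The parameter $\theta$ ranges over a bounded open interval that contains $0$ and stays away from $-\lambda_-$. An observer can increase $\theta$ by adding white noise.

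Fix constants $0<\gamma_{\min}<\gamma_{\max}$ such that, for large $M$,

$$\gamma_{\min}\le\frac{|b^*a|^2}{b^*(R+\theta I)b},\qquad a^*(R+\theta I)^{-1}a\le\gamma_{\max}.$$

Gradients are taken with respect to conjugate variables. For matrices, $\|\cdot\|$ is the operator norm. The letter $C$ denotes constants independent of $n$. Sections 5.1–5.4 only require that $P$ has second moment $p$ and is neither Gaussian nor a point mass.

### 5.1. Interpolating models

The first lemma adapts the Wasserstein continuity of entropy [18].

**Lemma 1.** *If $(s,s',\omega)$ is independent of $(O,V)$, then*

$$|I(s;Z(s)\mid\omega)-I(s';Z(s')\mid\omega)|\le C\big(n\,\mathbb E\|s-s'\|^2\big)^{1/2}.$$

*Proof.* Let $Z_r=Z(rs+(1-r)s')$. Its score given $\omega$ is $S=-\mathbb E[(R+\theta I)^{-1}V\mid Z_r,\omega]$, so $\mathbb E\|S\|^2\le Cn$. Moreover,

$$\tfrac{d}{dr}h(Z_r\mid\omega)=-2\operatorname{Re}\mathbb E\operatorname{tr}\big[S^*a(s-s')^T\big],$$

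which is at most $2\,\mathbb E[\|S\|\,\|s-s'\|]$ in modulus. Apply this bound once as it stands and once with $\omega$ replaced by $(\omega,s,s')$, then subtract. ∎

Let $0\le t<1$, $0<\nu<p$ and $\eta=1/\nu-1/p$. A *configuration of type $(t,\nu)$* divides the snapshots into three groups with independent amplitude vectors.

- The group $\mathcal P$ has size $tn+o(n)$. The vector $s_{\mathcal P}$ is exchangeable, and can be coupled to an i.i.d. $P$ vector with expected squared distance $o(n)$.
- The group $\mathcal G$ has size $k=(1-t)n+o(n)$ and i.i.d. $\mathcal N_{\mathbb C}(0,p)$ amplitudes. The observer also receives $o_\eta=\eta s_{\mathcal G}+\mathsf B_\eta$, where $\mathsf B$ is a standard complex Brownian motion. This leaves conditional variance $\nu$ per amplitude.
- The group $\mathcal K$ has size $o(n)$. Its amplitudes are revealed, and $\mathbb E\|s_{\mathcal K}\|^2=o(n)$.

The *information* of a configuration is $n^{-1}I(s;Z\mid o_\eta,s_{\mathcal K})$. Denote it by $f_n(t,\nu,\theta)$ when $\mathcal K=\emptyset$ and $s_{\mathcal P}$ consists of $\lfloor tn\rfloor$ i.i.d. $P$ variables. This definition extends to $(t,\nu)\in[0,1]\times[0,p]$.

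Each amplitude vector is the sum of a known part and an independent hidden part. In $\mathcal G$ these are $\sqrt{p-\nu}\,g_1$ and $\sqrt\nu\,g_2$. Couple the known parts of two configurations, couple their hidden parts independently, and apply Lemma 1 with $\omega$ the pair of known parts. This gives two facts, uniformly in $\theta$: the functions $f_n$ are asymptotically equicontinuous in $(t,\nu)$, and every configuration of type $(t,\nu)$ has information $f_n(t,\nu,\theta)+o(1)$.

Also, $f_n$ is bounded and nonincreasing in $\theta$. By Helly's theorem, every subsequence has a further subsequence along which $f_n\to f$ pointwise. We work along such a subsequence. Call $\theta$ *regular* if $f(t,\nu,\cdot)$ is continuous at $\theta$ for all $(t,\nu)$. All but countably many $\theta$ are regular. We often omit the argument $\theta$.

Let $\hat s=\mathbb E[s_{\mathcal G}\mid Z,o_\eta,s_{\mathcal K}]$ and $\mathcal E_n(\eta,\theta)=k^{-1}\mathbb E\|s_{\mathcal G}-\hat s\|^2$. By the I-MMSE identity [19], $\mathcal E_n$ is the $\eta$-derivative of the concave function

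$$\log(1+p\eta)+k^{-1}I(s;Z\mid o_\eta,s_{\mathcal K}).$$

Suppose that $\theta$ is regular, $\theta_n\to\theta$, and $f(t,\cdot)$ is differentiable at $\nu$. Concavity then gives

$$\mathcal E_n(\eta,\theta_n)\to\mathcal E:=\nu-\frac{\nu^2\partial_\nu f}{1-t},\qquad\liminf_n\mathcal E_n(\eta+\delta,\theta_n)\ge\mathcal E-\varpi(\delta), \tag{7}$$

where $\varpi(\delta)\to0$ as $\delta\downarrow0$.

### 5.2. Gaussian amplitudes

**Lemma 2.** *The law of $A$ under $\mu$ is weakly continuous in $c$, in $p$, and under addition to $R$ of multiples of $I$ or $I-bb^*$.*

*Proof.* Let $\operatorname{Im}m(\xi)>0$. By Hurwitz's theorem, the perturbed equation (2) at $z=\xi$ has a root in $\mathbb C^+$ close to $m(\xi)$. By the open mapping theorem and the uniqueness in Theorem 1, this root is the boundary value of the perturbed transform. Thus the density of $\mu$ and the function $A$ both converge at $\xi$. The atom at zero and $\Theta(0)$ also vary continuously. Scheffé's lemma concludes. ∎

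**Lemma 3.** *For every $\theta$ and $\nu<p$, $f(0,\nu)=\int\log(1+\nu A)\,d\mu$, with $A$ and $\mu$ computed for $R+\theta I$.*

*Proof.* Absorb $\theta$ into $R$ and take all snapshots in $\mathcal G$. Since $f(0,0)=0$, the I-MMSE identity reduces the claim to

$$\mathcal E_n\to\int\frac{\nu\,d\mu}{1+\nu A}. \tag{8}$$

Let $Z_\perp$ be the component of $Z$ in $b^\perp$. Let $X$ be the $2\times n$ matrix with rows $b^*Z$ and $o_\eta^T/\sqrt\eta=(\sqrt\eta\,s+g)^T$. Given $O$, regression gives $X=B_\eta^*Z_\perp+V_0$. Here $V_0$ is independent of $(O,Z_\perp)$, and its columns are i.i.d. Gaussian with covariance $\Omega_\eta$ bounded above and below. Put

$$\Psi=\nabla_X\log p(X\mid Z_\perp),\qquad D=\nabla_{Z_\perp}\log p(X\mid Z_\perp).$$

Then $\Psi=-\Omega_\eta^{-1}\mathbb E[V_0\mid X,Z_\perp]$. Its second row is $-\hat g^T$, where $\hat g=\mathbb E[g\mid X,Z_\perp]$. Also, $\eta\mathcal E_n=1-\mathbb E\|\hat g\|^2/n$.

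*Step 1: we may assume $\mathbb E\|D\|_F^2=O(n)$.* Replace $R$ by $R+\vartheta(I-bb^*)$. De Bruijn's identity gives $\frac d{d\vartheta}I(X;Z_\perp)=-\mathbb E\|D\|_F^2$, while $I(X;Z_\perp)\le I(X;Z_\perp\mid O)\le Cn$. Each of $[-h,0]$ and $[0,h]$ therefore contains a point $\vartheta_n$ where $\mathbb E\|D\|_F^2\le Cn/h$.

The error $\mathcal E_n$ is monotone in $\vartheta$, and the right side of (8) is continuous in $\vartheta$ by Lemma 2. It thus suffices to prove (8) along convergent subsequences of such $\vartheta_n$, and then let $h\to0$.

*Step 2: the score is nearly linear on spectral bands.* The density $p(X\mid Z_\perp)$ is invariant under right multiplication of $X$ and $Z_\perp$ by the same unitary matrix. It is also invariant under left unitary multiplication of $Z_\perp$. Differentiating these invariances shows that $\Psi^*X+D^*Z_\perp$ and $Z_\perp D^*$ are Hermitian.

Work in singular bases of $Z_\perp$, with singular values $d_i$, padding $d$ and $D$ with zeros as needed. The second property reads $d_i\overline{D_{ji}}=d_jD_{ij}$. The first then becomes

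$$(\Psi^*X-X^*\Psi)_{ij}=(d_i-d_j)(D_{ij}+\overline{D_{ji}}). \tag{9}$$

Partition the $\xi$-axis into bands $J$ on which $\sqrt\xi$ ranges over an interval of length $\delta$. Assign index $i$ to the band containing $d_i^2/n$. Let $X_J,\Psi_J$ be the corresponding column blocks, and let $\Pi_J$ project onto the kernel of $X_J$. Multiplying the $(J,J)$ block of (9) on the right by $\Pi_J$ gives

$$\lambda_{\min}(X_JX_J^*)\,\|\Psi_J\Pi_J\|_F^2\le4\delta^2n\|D_{JJ}\|_F^2 .$$

Call $J$ large if $\mu(J)\ge\delta^{3/2}$. Because of $V_0$, every large band has $\lambda_{\min}(X_JX_J^*)\ge\delta^{3/2}n/C$ with probability tending to one. On that event,

$$\sum_{J\text{ large}}\|\Psi_J\Pi_J\|_F^2\le C\sqrt\delta\,\|D\|_F^2.$$

The other bands contain at most $(C\sqrt\delta+o_P(1))n$ indices. By the formula for $\Psi$, each of these contributes at most $C$ to $\mathbb E[\|\Psi\|_F^2\mid Z_\perp]$. The same formula shows that $\|\Psi\|_F^2/n$ is uniformly integrable. Hence $\hat g^T$ is within expected squared distance $O(\sqrt\delta)n+o(n)$ of the span $\mathcal S$ of the rows of the large blocks $X_J$.

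*Step 3: computing the projection.* Let $X_0$ have rows $b^*Z$ and $s^T$. Theorem 1 and the regression defining $(B,\Omega)$ give, in probability,

$$\tfrac1nX_0(Z_\perp^*Z_\perp/n-zI)^{-1}X_0^*\to m(z)\lim\big[\Omega+B^*\Sigma(I+m(z)\Sigma)^{-1}B\big].$$

The limit is the Stieltjes transform of a matrix measure $\Xi$. Taking imaginary parts on the bulk, and the residue at zero when $c<1$, shows that the $\mu$-absolutely continuous part of $\Xi$ has density $\Theta$.

Choose nested partitions whose endpoints avoid the atoms of $\Xi$ and $\mu$. With $\Delta_\eta=\operatorname{diag}(1,\sqrt\eta)$, independence of $g$ from $(s,Z)$ gives

$$\tfrac1nX_JX_J^*\to\Delta_\eta\Xi(J)\Delta_\eta+\operatorname{diag}(0,\mu(J)),\qquad\tfrac1n(g^T)_JX_J^*\to(0,\mu(J)).$$

The projection of $g^T$ onto $\mathcal S$ therefore has asymptotically deterministic coefficients. So it agrees, up to $o(n)$ in mean square, with its conditional expectation, which is the projection of $\hat g^T$. Its squared norm divided by $n$ tends to

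$$\sum_{J\text{ large}}\frac{\mu(J)}{1+\eta S_J},\qquad\text{where}\quad \frac1{S_J}=\big[(\Xi(J)/\mu(J))^{-1}\big]_{22}.$$

As $\delta\to0$, differentiation of measures gives $1/S_J\to A+1/p$, $\mu$-a.e. Bounded convergence yields (8). ∎

### 5.3. The channel seen by one snapshot

Select a snapshot in $\mathcal G$ and label it $0$. Delete its side observation and set its amplitude to $\zeta\in\mathbb C$. Let $Q_\zeta$ be the resulting law of all the observations. Revealing $O$ shows that

$$\mathrm{KL}(Q_\zeta\|Q_{\zeta'})\le\gamma_{\max}|\zeta-\zeta'|^2. \tag{10}$$

We say that this channel is *asymptotically Gaussian with parameter $\gamma$* if, under $Q_0$, the process $\Lambda(\zeta)=\log dQ_\zeta/dQ_0$ converges in finite-dimensional distributions to

$$2\sqrt\gamma\operatorname{Re}(\bar\zeta g)-\gamma|\zeta|^2.$$

This is convergence of experiments to $\sqrt\gamma\,\zeta+g$ [20, Ch. 9].

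In that case, for any input law $P_1$ with finite second moment, the mutual information tends to $I_{P_1}(\gamma)$. For finitely supported inputs, this follows from convergence of the posterior probabilities. In general, take a finite quantizer $[\zeta]$. By (10), $I(\zeta;\text{data}\mid[\zeta])\le\gamma_{\max}\mathbb E|\zeta-[\zeta]|^2$. Again by (10), the laws of the data given $[\zeta]$ are approximated in total variation by finite mixtures of the $Q_\zeta$, uniformly in $n$.

**Proposition 2.** *Let $\theta$ be regular, $t<1$, and $f(t,\cdot)$ differentiable at $\nu\in(0,p)$. For every configuration of type $(t,\nu)$, the channel is asymptotically Gaussian. Its parameter $\gamma=\gamma(t,\nu)$ lies in $[\gamma_{\min},\gamma_{\max}]$ and satisfies*

$$\partial_\nu f=(1-t)\frac{\gamma}{1+\nu\gamma}. \tag{11}$$

*Proof. Step 1: the posterior covariance $\mathrm{Cov}$ of $s_{\mathcal G}$ has norm $o(n)$.* The increment $o_{\eta+\delta}-o_\eta$ estimates the component of $s_{\mathcal G}$ along the top eigenvector of $\mathrm{Cov}$ with error $1/\delta$. Hence

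$$k\,\mathcal E_n(\eta+\delta,\theta)\le k\,\mathcal E_n(\eta,\theta)-\mathbb E\|\mathrm{Cov}\|+1/\delta.$$

By (7), $\mathbb E\|\mathrm{Cov}\|=o(n)$.

*Step 2: concentration of a log-likelihood.* Define

$$L(\eta)=\log\int e^{2\operatorname{Re}o_\eta^*u-\eta\|u\|^2}\,\mathbb P(s_{\mathcal G}\in du\mid Z,s_{\mathcal K}).$$

Up to a function of $o_\eta$, this equals $\log p(Z\mid o_\eta,s_{\mathcal K})-\log p(Z\mid s_{\mathcal K})$. De Bruijn's identity gives

$$\mathbb E\|\nabla_ZL(\eta)\|_F^2=-\partial_\theta I(o_\eta;Z\mid s_{\mathcal K}),$$

and this mutual information is at most $np\eta$.

Fix $\delta>0$. There is then $\theta_n\in[\theta,\theta+n^{-1/2}]$ at which $\mathbb E\|\nabla_ZL\|_F^2\le Cn^{3/2}$ for both $L=L(\eta)$ and $L=L(\eta+\delta)$. Work at this noise level. The gradient of $L$ in the side observation $o$ is a posterior mean, with expected squared norm $O(n)$. The Gaussian Poincaré inequality gives

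$$\mathbb E\operatorname{Var}(L\mid O,s_{\mathcal P},s_{\mathcal K})\le Cn^{3/2}.$$

The corresponding conditional mean does not depend on $O$ and is symmetric in $s_{\mathcal P}$.

To control this conditional mean, note that given $O$ the likelihood of $s$ is a decreasing function of $\|s-z\|$, for a vector $z$ with $\|z\|\le C\|Z\|$. By Chebyshev's association inequality, the posterior mean of $\|s-z\|^2$ is at most its prior mean. The score formula then gives the pointwise bound

$$\|\nabla_ZL\|+\|\nabla_{s_{\mathcal K}}L\|\le C\big(\sqrt n+\|Z\|+\|o\|+\|s_{\mathcal K}\|\big).$$

Two independent copies of $(s_{\mathcal P},s_{\mathcal K})$ are at expected squared distance $o(n)$ after an optimal permutation of $\mathcal P$. Changing the amplitudes changes $Z$ by a rank-one matrix. By the last bound and the Cauchy–Schwarz inequality, the two conditional means differ by $o(n)$ in $L^1$. Thus $\mathbb E|L-\mathbb EL|=o(n)$.

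*Step 3: $\|\hat s\|^2/k\to p-\mathcal E$ in probability.* Let $\tilde s_r$ be the posterior mean at noise level $\theta_n$ with side observation $o_r$. Itô's formula gives

$$L(\eta+\delta)-L(\eta)=\int_\eta^{\eta+\delta}\|\tilde s_r\|^2dr+2\operatorname{Re}\int_\eta^{\eta+\delta}\tilde s_r^*\,d\tilde{\mathsf B}_r,$$

where $\tilde{\mathsf B}$ is the innovations Brownian motion. The last term has variance $O(n)$.

For nested observations, the expected squared distance between posterior means equals the difference of their errors. So (7) gives $\mathbb E\|\tilde s_r-\hat s\|^2\le Cn\varpi(\delta)+o(n)$, uniformly in $r\in[\eta,\eta+\delta]$. By Step 2, $\|\hat s\|^2/n$ is within $C\sqrt{\varpi(\delta)}+o(1)$ of a constant in $L^1$. Let $\delta\to0$ and use $\mathbb E\|\hat s\|^2/k\to p-\mathcal E$.

*Step 4: the posterior of $s_0$ is Gaussian.* Draw two independent posterior samples of $s_{\mathcal G}$ and subtract $\hat s$, obtaining $e^1,e^2$. By Step 1, the inner products between $\hat s$, $e^1$ and $e^2$ are $o_P(n)$. By Step 3, their Gram matrix divided by $k$ tends to $\operatorname{diag}(p-\mathcal E,\mathcal E,\mathcal E)$.

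Unitary mixing of the snapshots in $\mathcal G$ preserves the model, so the joint law of these three vectors is unitarily invariant. Their coordinates with label $0$ therefore converge to independent circular Gaussians with these variances.

Let $\pi$ be the posterior density of $s_0$ and $\varphi_v$ the $\mathcal N_{\mathbb C}(0,v)$ density. A second-moment computation with $e^1_0,e^2_0$ shows that $(\pi*\varphi_h)(\hat s_0+z)\to\varphi_{\mathcal E+h}(z)$ in $L^2$, for each $z$ and each $h>0$. By (10), its analogue for the side observation, and Pinsker's inequality, $\mathbb E\|\pi-\pi*\varphi_h\|_1\le C\sqrt h$. Scheffé's lemma now gives

$$\mathbb E\|\pi-\varphi_{\mathcal E}(\cdot-\hat s_0)\|_1\to0. \tag{12}$$

Here $\mathcal E\ge(1/\nu+\gamma_{\max})^{-1}>0$, as is seen by revealing $O$.

*Step 5: likelihood ratios.* Let $Q^+_\zeta$ be the channel with the side observation of snapshot $0$ restored, and let $\bar Q=\int Q_\zeta^+\varphi_p(\zeta)\,d\zeta$. By (12) and equicontinuity in $\zeta$, for every $\zeta$,

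$$\frac{dQ^+_\zeta}{d\bar Q}-\frac{\varphi_{\mathcal E}(\zeta-\hat s_0)}{\varphi_p(\zeta)}\to0\quad\text{in }L^1(\bar Q).$$

It follows that, under $Q_0^+$, the variable $\hat s_0/\mathcal E$ converges in law to $\mathcal N_{\mathbb C}(0,1/\mathcal E-1/p)$, and

$$\log\frac{dQ^+_\zeta}{dQ^+_0}=2\operatorname{Re}(\bar\zeta\hat s_0/\mathcal E)-(1/\mathcal E-1/p)|\zeta|^2+o_P(1).$$

This log-likelihood is the sum of $\Lambda(\zeta)$ and an independent, exactly Gaussian log-likelihood with parameter $\eta$. Dividing characteristic functions shows that $Q_\zeta$ is asymptotically Gaussian with $\gamma=1/\mathcal E-1/\nu$. Together with (7), this gives (11).

The bounds on $\gamma$ follow by comparing Gaussian-input mutual informations with those obtained by keeping only the $b$-component of snapshot $0$, and by revealing $O$. ∎

**Lemma 4.** *The function $f$ is Lipschitz in $t$. Under the assumptions of Proposition 2, with $t>0$,*

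$$\partial_tf=I_P(\gamma)-\log(1+\nu\gamma),\qquad\gamma=\gamma(t,\nu). \tag{13}$$

*Proof.* The models defining $f_n(t,\nu)$ and $f_n(t+h,\nu)$ differ on a block $\mathcal B$ of $|h|n+O(1)$ snapshots. In either model,

$$I(s;Z\mid o_\eta)=\sum_{j\in\mathcal B}I\big(s_j;Z\mid o_\eta,(s_i)_{i\in\mathcal B,\,i<j}\big)+I(s;Z\mid o_\eta,s_{\mathcal B}).$$

In the last term, a known unitary mixing of the block turns $s_{\mathcal B}$ into $(\|s_{\mathcal B}\|,0,\dots,0)$. In both models, $\|s_{\mathcal B}\|^2/n\to p|h|$ in $L^1$. By Lemma 1, the last terms of the two models differ by $o(n)$. Each summand lies in $[0,p\gamma_{\max}]$, which gives the Lipschitz property.

Each summand is the information through a one-snapshot channel, with the earlier snapshots of $\mathcal B$ placed in $\mathcal K$. Along any sequence with $n\to\infty$ and $h\to0$, these configurations have type $(t,\nu)$, so Proposition 2 applies. The summands therefore converge, uniformly in $j$. The limit is $I_P(\gamma)$ for a block with law $P$, and

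$$\log(1+p(\gamma+\eta))-\log(1+p\eta)=\log(1+\nu\gamma)$$

for a Gaussian block. ∎

### 5.4. Selection of the solution

**Proposition 3.** *Optimal solutions of (4) exist. Let $\theta$ be regular and let $(\nu_*,\gamma_*)$ be optimal for $R+\theta I$. Then, for every $t\in(0,1)$, the channel of every configuration of type $(t,\nu_*)$ is asymptotically Gaussian with parameter $\gamma_*$.*

*Proof.* We begin with the single-crossing property (cf. [21]). In the scalar channel, let $\mathsf C$ be the real $2\times2$ posterior covariance. Then

$$-\mathrm{mmse}_P'=2\,\mathbb E\|\mathsf C\|_F^2\ge\mathrm{mmse}_P^2.$$

Equality would force $\mathsf C$ to be a constant multiple of the identity. The output log-density would then be quadratic, which our assumption on $P$ excludes. Thus $1/\mathrm{mmse}_P(\gamma)-\gamma$ increases strictly, starting from a value at least $1/p$.

Fix $\bar\gamma>\gamma_{\max}$ and set

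$$H(\nu)=\max_{0\le\gamma\le\bar\gamma}\big[I_P(\gamma)-\log(1+\nu\gamma)\big].$$

By single crossing, the maximizer $\gamma_\nu$ is unique, and any interior stationary point equals it. It is continuous in $\nu$, with $\gamma_0=\bar\gamma$ and $\gamma_p=0$. Moreover, $H'(\nu)=-\gamma_\nu/(1+\nu\gamma_\nu)$. For regular $\theta$, put

$$F(t,\nu)=f(t,\nu)+(1-t)H(\nu),\qquad F_{\min}(t)=\min_{0\le\nu\le p}F(t,\nu).$$

(i) *$F$ is nonincreasing in $t$.* By (13), $\partial_tF\le0$ almost everywhere. The claim follows because $F$ is Lipschitz in $t$ and continuous in $\nu$.

(ii) *If $t<1$ and $\nu$ minimizes $F(t,\cdot)$, then $\nu\in(0,p)$, $f(t,\cdot)$ is differentiable at $\nu$, and $\gamma(t,\nu)=\gamma_\nu$.* By (11), $\partial_\nu F$ has almost everywhere the sign of $\gamma(t,\nu)-\gamma_\nu$. This is negative near $0$ and positive near $p$, so the minimizer is interior. As a function of $\eta$, $F$ is the sum of a concave function and a $C^1$ function. Such a sum is differentiable at any interior minimum, with derivative zero.

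(iii) *$F_{\min}$ is nondecreasing.* At a minimizer for $t\in(0,1)$, (ii) and (13) give $\partial_tF=0$. Hence $F_{\min}(t-h)\le F_{\min}(t)+o(h)$ as $h\downarrow0$. A continuous function whose lower left Dini derivative is everywhere nonnegative is nondecreasing.

Now let $\nu_*$ minimize $F(0,\cdot)$. By (i) and (iii),

$$F(t,\nu_*)\le F(0,\nu_*)=F_{\min}(0)\le F_{\min}(t).$$

So $\nu_*$ minimizes $F(t,\cdot)$ for every $t$. By (ii) and Proposition 2, the channel has parameter $\gamma_{\nu_*}$.

It remains to identify these minimizers. By Lemmas 2 and 3, $\partial_\nu f(0,\nu)$ exists for every $\theta$ and is continuous in $\theta$. So (11) defines $\gamma(0,\nu)\in[\gamma_{\min},\gamma_{\max}]$, and (ii) holds at $t=0$, for every $\theta$. The second equation in (4) says that $\gamma=\gamma(0,\nu)$. The first then says that $\gamma=\gamma_\nu$, in which case $\Phi(\nu,\gamma)=F(0,\nu)$. The optimal solutions are therefore exactly the pairs $(\nu_*,\gamma_{\nu_*})$, and they form a nonempty compact set. ∎

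This description also gives a stability property. The functions $f(0,\cdot)$ are uniformly Lipschitz and depend continuously on the parameters by Lemma 2. The function $I_P$ is $d_2$-continuous in $P$, uniformly on $[0,\bar\gamma]$. Limits of optimal solutions are therefore optimal, which implies:

**(S)** *For each $\delta>0$, sufficiently small changes of $c$, of $\theta$ from $0$, and of $P$ in $d_2$ keep all optimal values of $\gamma$ in $[\gamma^--\delta,\gamma^++\delta]$.*

We next show that linear filters lose nothing.

**Lemma 5.** *Let $\theta<\theta'$. Suppose that a configuration has an asymptotically Gaussian channel with parameter $\gamma>0$ at level $\theta'$. Let $x$ be its snapshot $0$ at that level, with amplitude $\zeta\sim\mathcal N_{\mathbb C}(0,p)$. Suppose that the other observations are available at level $\theta$, together with $\lfloor\sqrt n\rfloor$ extra Gaussian-amplitude snapshots at level $\theta$. Then, for every $\delta>0$, some randomized filter $w$ computed from these satisfies*

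$$\limsup\mathbb E|\zeta-w^*x|^2\le\frac p{1+p\gamma}+\delta.$$

*Proof.* Let $\mathcal D$ denote the other observations, degraded to level $\theta'$. By Le Cam's third lemma, $[\Lambda(1)+\gamma+i(\Lambda(i)+\gamma)]/(2\gamma)$ converges in law under $Q_\zeta$ to $\zeta+g/\sqrt\gamma$. Shrinking and truncating it gives an estimator $\hat\zeta(x,\mathcal D)$ that is bounded uniformly in $n$ and satisfies the stated error bound.

Write $x=x'+\sqrt h\,g$, where $h=\theta'-\theta$ and $x'$ is a snapshot at level $\theta$. Set

$$w(x')=h^{-1/2}\,\mathbb E_g\big[g\,\overline{\hat\zeta(x'+\sqrt h\,g,\mathcal D)}\big].$$

Bessel's inequality gives $\|w(x')\|^2\le\|\hat\zeta\|_\infty^2/h$.

Condition on $(O,\mathcal D)$, and let $K_x$ be the covariance of $x$. Since $\mathbb E[g\mid x]=\sqrt hK_x^{-1}x$, the mean of $w(x')$ is $w_0=K_x^{-1}\mathbb E[x\,\overline{\hat\zeta}]$. Thus $w_0^*x$ is the orthogonal projection of $\hat\zeta$ onto the linear functions of $x$. Because $\mathbb E[\zeta\mid x]$ is linear, this projection does not increase the error. Finally, averaging $w(\cdot)$ over the extra snapshots estimates $w_0$ with mean square error $O(n^{-1/2})$. ∎

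*Proof of Proposition 1.* Only the last claim remains. Write $\Gamma_\theta=\gamma(0,\nu)$ at level $\theta$. By (8), it is nonincreasing in $\theta$. We show that it decreases strictly.

Take $\theta<\theta'$, both regular for the sample sizes $n$ and $n+\lfloor\sqrt n\rfloor$. Apply Lemma 5 with $t=0$ and $\delta$ small. The error is at least $p\,\mathbb E|1-w^*a|^2$ and stays below $p$ by a fixed amount. So $\mathbb E\|w\|^2\ge c_0$ for some $c_0>0$ independent of $\delta$.

On a snapshot at level $\theta$, the error of $w$ is smaller by $(\theta'-\theta)\mathbb E\|w\|^2$. It is still at least $p/(1+p\Gamma_\theta)-o(1)$, by Proposition 2 and the Gaussian rate-distortion bound. Letting $\delta\to0$ gives $\Gamma_\theta>\Gamma_{\theta'}$. By monotonicity, this extends to all $\theta<\theta'$.

Consequently $F(0,\nu,\theta)-F(0,\nu,\theta')$ increases strictly in $\nu$. Every minimizer at $\theta$ is therefore at most every minimizer at $\theta'$. The open intervals between the extreme minimizers are disjoint for distinct $\theta$, so only countably many are nonempty. ∎

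### 5.5. Proof of Theorem 2

Averaging over $O$ does not change the performance of an invariant detector, so it suffices to bound the averaged probabilities. Pass to a subsequence realizing $\limsup\mathrm{PD}$.

Fix $t<1$ and let $n=\lfloor N/t\rfloor$. Use the training snapshots as the group $\mathcal P$. Form $\mathcal G$ from the snapshot under test and $n-N-1$ new snapshots. Choose a regular $\theta<0$ and an optimal solution $(\nu_*,\gamma_*)$ for the ratio $ct$ and the covariance $R+\theta I$.

Any detector for the original problem is a randomized test in this configuration of type $(t,\nu_*)$: it adds white noise and ignores the extra data. By Proposition 3, the channel converges to $\sqrt{\gamma_*}\,\zeta+g$.

By (10), the detector's power functions in $\zeta$ converge pointwise along a subsequence. When experiments converge to a dominated experiment, a pointwise limit of power functions is the power function of a test in the limit experiment [20, Th. 15.1]. Integrate over $\zeta\sim\mathcal N_{\mathbb C}(0,\alpha^2)$. The Neyman–Pearson lemma for $\mathcal N_{\mathbb C}(0,1)$ against $\mathcal N_{\mathbb C}(0,1+\alpha^2\gamma_*)$ gives

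$$\limsup\mathrm{PD}\le\varepsilon^{1/(1+\alpha^2\gamma_*)}.$$

Let $t\uparrow1$ and $\theta\uparrow0$, and apply (S). ∎

### 5.6. Proof of Theorem 3

We build a list of filters that contains a nearly optimal one, and select from it using held-out snapshots. By (A2), on any deterministic set of indices whose size tends to infinity, the empirical amplitude law converges to $P$ in $d_2$ in probability. On such a set, the fraction of zeros is at least $\pi_0/2$ with probability tending to one.

**Validation.** For a unit vector $w$, a set $\mathcal V$ of indices and an integer $U\ge2$, define

$$\hat\phi(u)=\frac1{|\mathcal V|}\sum_{j\in\mathcal V}\cos(2u\operatorname{Re}w^*y_j),\qquad\hat v(w)=\min_{U\le u\le U^2}\frac{-\log|\hat\phi(u)|}{u^2},$$

$$\hat r(w)=\frac1{|\mathcal V|}\sum_{j\in\mathcal V}|w^*y_j|^2.$$

The *score* of $w$ is $\hat r(w)/\hat v(w)$. Estimating a null variance from high frequencies in this way follows [22].

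**Lemma 6.** *There are constants $U_0$ and $C$ with the following property. Let $U\ge U_0$, and let $\mathcal L$ be a list of unit vectors that is independent, given $s$, of the noise in $\mathcal V$. Suppose that $|\mathcal V|e^{-3U^5}$ tends to infinity and exceeds $\log|\mathcal L|$. Then, with probability tending to one, every $w\in\mathcal L$ satisfies*

$$|\hat v(w)-w^*Rw|\le\frac C{U^2},\qquad\Big|\frac{\hat r(w)}{\hat v(w)}-1-p\,\mathrm{SINR}(w)\Big|\le\frac C{U^2}+o(1).$$

*Proof.* Condition on $\mathcal L$ and on a typical $s$, and put $v=w^*Rw$. The mean of $\hat\phi(u)$ is $e^{-u^2v}\phi_s(u)$, where $\phi_s(u)$ is the average of $\cos(2u\operatorname{Re}(s_jw^*a))$ over $\mathcal V$.

The triangular probability density on $[-U^2,U^2]$ has a nonnegative Fourier transform. So the integral of $\phi_s$ against it is at least $\pi_0/2$. This density gives mass at most $2/U$ to $[-U,U]$. For $U\ge8/\pi_0$, therefore,

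$$\pi_0/4\le\max_{[U,U^2]}|\phi_s|\le1.$$

The first bound follows once $\hat\phi$ is uniformly within $e^{-U^5}$ of its mean, since $e^{-U^5}\ll e^{-\lambda_+U^4}$. The second follows if, in addition, $\hat r$ is within $U^{-2}$ of its mean $v+p|w^*a|^2+o(1)$.

Gaussian tail bounds control $\hat r$. Since $\hat\phi$ is $2\sqrt{\hat r}$-Lipschitz, Hoeffding's inequality on a grid controls $\hat\phi$. The failure probability for one filter is at most $CU^2e^{U^5}\exp(-|\mathcal V|e^{-2U^5}/C)$. A union bound concludes. ∎

**A dictionary of models.** There is a set of $e^{o(M)}$ pairs $(R',a')$, depending only on $b$, with the following property. For every sequence satisfying (A1), some member of the set, suitably rotated by $\mathbb U_b$, satisfies

$$\|R'^{1/2}-R^{1/2}\|_F+\|a'-a\|\to0. \tag{14}$$

To construct it, round the eigenvalues of $R^{1/2}$ to the grid $M^{-2/3}\mathbb Z\cap(0,\log M]$. The squared Frobenius error is at most $M^{-1/3}$, and at most $M^{2/3}\log M$ eigenspaces remain. In each eigenspace, choose a basis in which $a$ and $b$ occupy at most two coordinates. Round these coordinates to precision $1/M$, renormalize, and rotate the rounded $b$ back to $b$ within their span. Up to $\mathbb U_b$, there are $\exp(O(M^{2/3}\log^2M))$ outcomes.

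Next, enumerate the triples $(P',t,\theta)$ in which $t\in(0,1)$ and $\theta>0$ are rational, and $P'$ is a nondegenerate finitely supported law with rational atoms and weights. The dictionary combines each pair $(R',a')$ with each of the first $N$ triples. It has $e^{o(N)}$ entries.

Each entry defines a reference model for $n'$ snapshots $Z$. The signature is $Oa'$ and the noise covariance is $O(R'+\theta I)O^*$, with $O$ uniform on $\mathbb U_b$. The first $\lfloor tn'\rfloor$ amplitudes are hidden and i.i.d. $P'$. The others form a known vector $u$ of i.i.d. $\mathcal N_{\mathbb C}(0,p')$ variables, where $p'$ is the second moment of $P'$. In this model, define

$$w(Z,u)=\mathbb E\big[O(R'+\theta I+p'a'a'^*)O^*\mid Z,u\big]^{-1}\,\mathbb E[Oa'\mid Z,u]. \tag{15}$$

Up to the factor $p'$, this filter minimizes the mean square error in estimating the $\mathcal N_{\mathbb C}(0,p')$ amplitude of a fresh snapshot.

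**The detector.** Reserve a set $\mathcal V_0$ of $\lfloor\sqrt N\rfloor$ training snapshots, and put $U_N=\lfloor(\log N)^{1/6}\rfloor$. For each $U=2,\dots,U_N$, do the following.

1. Split the remaining snapshots into a set $\mathcal V_U$ of size $\lfloor N/U\rfloor$ and a matrix $Y_U$.
2. For each dictionary entry, draw $\lceil\exp(Ne^{-U^6})\rceil$ independent pairs $(W',u)$, where $W'$ is a standard Gaussian matrix and $u$ is distributed as above. List the filters $w(Y_U+\sqrt\theta\,W',u)$, normalized to unit length, with any zero filter replaced by $b$.
3. Let $w_U$ be the listed filter with the highest score for $(\mathcal V_U,U)$.

Finally, let $\hat w$ be the $w_U$ with the highest score for $(\mathcal V_0,U_N)$, and let $\hat v$ be its variance estimate at this last stage. The resulting detector is invariant.

**The list contains a good filter.** Fix $0<\delta<\gamma^-/3$. By (S), we can choose a rational $\theta>0$, a large $U$ and a neighbourhood of $P$ with the following property. For $P'$ in this neighbourhood and $\theta'\in(\theta,2\theta)$, all optimal solutions for $(c/(1-1/U),\,R+\theta'I,\,P')$ have $\gamma\ge\gamma^--\delta$. Take $(R',a')$ as in (14). It satisfies (A1) with the same limits as $(R,a)$.

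Let $S'$ be the SINR of (15) in the reference model. Set aside about $\sqrt{n'}$ of the Gaussian snapshots, and note that $o_\eta$ can be simulated from $u$. Along any subsequence, we can extract a further one, pick a regular $\theta'\in(\theta,2\theta)$, and apply Proposition 3 and Lemma 5. Every multiple of a filter with SINR $S'$ has error at least $p'/(1+p'S')$. The optimality of (15) therefore gives

$$\limsup\mathbb E\,\frac1{1+p'S'}\le\frac1{1+p'(\gamma^--\delta)}.$$

Call the event $S'\ge\gamma^--2\delta$ a success. By Markov's inequality, its probability is eventually at least $4c_\delta$, for some $c_\delta>0$ that does not depend on $t$ or $P'$. By equivariance, we may fix the rotation so that (14) holds.

There is thus a deterministic hidden amplitude vector $s^\circ$, with empirical law tending to $P'$ in $d_2$, for which the success probability is at least $2c_\delta$. Every permutation of $s^\circ$ has the same property. Given the true amplitudes, choose the permutation closest to them.

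Write the reference noise as $R'^{1/2}W^\circ+\sqrt\theta\,W'$. Let $\mathcal A$ be the set of $W^\circ$ for which the success probability over $(W',u)$ is at least $c_\delta$. Its Gaussian measure is at least $c_\delta$.

We now use a blowing-up argument (cf. [23]). Let $R^{1/2}W$ be the true noise in $Y_U$. By Gaussian concentration, with probability tending to one, $\|W-W^\circ\|_F\le N^{1/4}$ for some $W^\circ\in\mathcal A$. For this $W^\circ$, set

$$\Delta=Y_U-a'(s^\circ,u)^T-R'^{1/2}W^\circ.$$

By (14) and (A2),

$$\mathbb E_u\|\Delta\|_F^2\le CN\big(d_2^2(P,P')+1-t\big)+o_P(N).$$

Compare two laws for the arguments of (15): the reference law given $(s^\circ,W^\circ)$, and the law sampled in step 2 given $Y_U$. The Kullback–Leibler divergence of the first from the second is $D_0=\mathbb E_u\|\Delta\|_F^2/\theta$. Success has probability at least $c_\delta$ under the first. By data processing, it has probability at least $\exp(-(D_0+\log2)/c_\delta)$ under the second.

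Fix $P'$ close enough to $P$, and $t$ close enough to $1$, that this bound exceeds $\exp(-Ne^{-U^6}/2)$ with probability tending to one. The corresponding entry belongs to the dictionary for large $N$. With probability tending to one, at least one of its draws succeeds. By (14) and $\theta>0$, that filter has true SINR at least $\gamma^--2\delta-o(1)$.

**End of the proof.** For large fixed $U$, Lemma 6 applies to $\mathcal V_U$, because $e^{-3U^5}/U>e^{-U^6}$. It also applies to $(\mathcal V_0,U_N)$. Hence

$$\mathrm{SINR}(\hat w)\ge\gamma^--2\delta-C/U^2-o_P(1),\qquad\hat v/(\hat w^*R\hat w)\to1\ \text{ in probability}.$$

Here $\delta$ is arbitrarily small and $U$ arbitrarily large.

Given the training data, $\hat w^*x$ is circular Gaussian. Its variance is $\hat w^*R\hat w$ under $\mathcal H_0$, and is multiplied by $1+\alpha^2\mathrm{SINR}(\hat w)$ under $\mathcal H_1$. This gives both limit laws and the lower bound on PD. When $\gamma^-=\gamma^+$, Theorem 2 gives the matching upper bound. ∎

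## 6. CONCLUSION

We have determined the high-dimensional power envelope of adaptive detection with target-contaminated training data, for a general covariance, amplitude law and steering mismatch. One asymptotically CFAR detector attains it without knowing any of these. The collapse of low-rank detectors under strong contamination turns out to be avoidable, and under mismatch the contamination can even improve detection. Two questions remain open: the exact limit at the exceptional noise floors where $\gamma^-<\gamma^+$, and the range of parameters in which the envelope can be reached in polynomial time.
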